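# Abrupt motions in the convex programming approach to inverse kinematics: examples and continuity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchini, Fenu, Giordano and Pellegrino solve inverse kinematics by treating the arm as a rope under fictitious forces. They argue from this analogy that nearby targets produce nearby configurations. We show how far that claim can be taken.

We construct a planar arm with $n=2m+1$ links in the unit square, with fixed node-specific forces of size 1 or 2, for which a target motion smaller than $2^{-2^{m-2}}$ moves a joint by $\sqrt3-1$. The optimum is unique and all links are taut throughout the motion.

For targets with a unique optimum in a convex polyhedral workspace, we prove Hölder bounds that are uniform in the forces and the workspace. The best possible exponent is $1/2$ without walls, $1/4$ with parallel walls, and $2^{1-n}$ in general. In three dimensions the last exponent cannot be improved even under a common gravity. In the plane, a common gravity guarantees exponent $1/4$ with a constant proportional to $n^{1/4}$; we do not know whether that exponent is optimal.

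*Keywords:* robotic manipulators; inverse kinematics; convex programming; sensitivity; Hölder continuity.

## 1. Introduction and Motivation

The method of [1, 2] replaces the links of a serial manipulator by strings, applies a constant force to each joint, and minimizes the potential energy. Walls enter as linear constraints, so the problem is convex. Trajectories are obtained by solving it at sample targets and interpolating. This requires consecutive solutions to be close. Section 2.1 of [1] asserts that they are, for a formulation that allows both walls and node-specific forces, and supports the assertion by the rope analogy instead of a theorem.

Later convex approaches to inverse kinematics concentrate on obtaining tight relaxations [3, 4]. Gabrys and Sremac [5] prove tightness and uniqueness for a hanging chain without walls, when the supports are level and their distance exceeds every link length. General perturbation theory [6] gives local estimates whose constants depend on the instance. We know of no earlier uniform estimate for the motion of the rope, and of no counterexample to the assertion in [1].

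Let the arm have $n$ links of total length $R$, and consider two targets at distance $\varepsilon$, each with a unique optimum. Let $\Delta$ be the largest displacement of a joint. We prove the following bounds for convex polyhedral workspaces.

| Workspace | Forces | Upper bound on $\Delta$ | Is the exponent optimal? |
|---|---|---|---|
| whole space | arbitrary | $(2R\varepsilon)^{1/2}$ | yes |
| half-space or slab | arbitrary | $3R(\varepsilon/R)^{1/4}$ | yes |
| any planar one | common gravity | $14R(n\varepsilon/R)^{1/4}$ | not known |
| any | arbitrary | $4R(\varepsilon/4R)^{2^{1-n}}$ | yes |

Our main results are examples showing that the last row describes real behaviour.

- In the unit square, with fixed node-specific forces, a doubly exponentially small target motion sends about a quarter of the joints most of the way across the workspace. For 13 links in a square of side one metre, less than a nanometre of target motion moves a joint by 73 cm.
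- If one force is allowed to depend on $\varepsilon$, the same arm attains the exponent $2^{1-n}$.
- In three dimensions the exponent $2^{1-n}$ is attained under a common gravity, in a convex workspace depending on $\varepsilon$. By the third row, this cannot happen in the plane when $n\ge4$.

The examples use repeated squaring, which is a known source of extreme exponents. It underlies the error bounds for convex quadratic and semidefinite systems without strictly feasible points [7, 8], and Tarnai's bar frameworks of exponentially high order [9] (see [10] for a recent account of rigidity orders). Here it occurs in a single chain, at the optimum of a program whose length constraints are strictly feasible and all carry positive multipliers.

Section 2 states the problem and proves the first and last bounds of the table. Section 3 proves the other two. Section 4 contains the examples, and Section 5 discusses consequences and limitations.

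## 2. The sensitivity problem: the free rope and a general bound

### 2.1. Formalization of the problem

The workspace $\mathcal A\subseteq\mathbb R^d$, $d\ge2$, is an intersection of finitely many closed half-spaces, possibly none. Fix a base $p_0\in\mathcal A$, link lengths $r_1,\dots,r_n>0$ with sum $R$, and forces $f_1,\dots,f_{n-1}\in\mathbb R^d$. Write $u_j=p_j-p_{j-1}$. For a target $e\in\mathcal A$ with $|e-p_0|\le R$, the problem is

$$
\min\ -\sum_{i=1}^{n-1}f_i\cdot p_i\qquad\text{s.t.}\quad |u_j|\le r_j,\quad p_i\in\mathcal A,\quad p_n=e. \tag{1}
$$

We call

- **common gravity** the case in which all the $f_i$ equal one unit vector $g$;
- **admissible** a configuration with $|u_j|=r_j$ for all $j$, as in [1];
- **regular** a target for which (1) has a unique optimum.

If every optimum is admissible, the target is regular, because the midpoint of two distinct admissible configurations has a slack link.

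Suppose $|e-p_0|<R$. Placing the joints proportionally along the segment $[p_0,e]$ makes all links slack, so the Karush–Kuhn–Tucker conditions are necessary and sufficient [11, §28]. A feasible $p$ is thus optimal if and only if there are tensions $\tau_j\ge0$, vanishing on slack links, and wall reactions $\nu_i$ such that, with $\lambda_j=\tau_ju_j/r_j$,

$$
\lambda_{i+1}-\lambda_i+f_i+\nu_i=0,\qquad \nu_i\cdot(z-p_i)\ge0\quad(z\in\mathcal A),\qquad 1\le i<n. \tag{2}
$$

If all tensions are positive, complementary slackness makes every optimum admissible, and the optimum is unique.

From now on $e,e'$ are regular targets, and primes refer to $e'$. Set

$$
\varepsilon=|e'-e|,\qquad \xi_i=p_i'-p_i,\qquad \Delta=\max_i|\xi_i|,\qquad D_j=\frac{|\xi_j-\xi_{j-1}|^2}{2r_j},\qquad D=\sum_jD_j .
$$

Both $\varepsilon$ and $\Delta$ are at most $2R$. By the Cauchy–Schwarz inequality,

$$
|\xi_k-\xi_i|^2\le 2R\sum_{i<j\le k}D_j,\qquad\text{and hence}\qquad \Delta^2\le2RD. \tag{3}
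$$

If $|u_j|=r_j$, expanding $|u_j'|^2\le|u_j|^2$ gives

$$
-\frac{u_j}{r_j}\cdot(\xi_j-\xi_{j-1})\ge D_j, \tag{4}
$$

with equality when $|u_j'|=r_j$ too.

If $|e-p_0|=R$, all the vectors $u_j/r_j$ coincide, and summing (4) gives $D\le\varepsilon$. This implies Propositions 1, 3 and 4 below. In their proofs we may therefore assume that (2) holds for both targets.

Put $\mu_j=\lambda_j'-\lambda_j$ and $T_j=\tau_j+\tau_j'$, so that $|\mu_j|\le T_j$. The next lemma is the usual monotonicity argument for convex programs.

**Lemma 1.** *For every link $j$ and every interior joint $i$,*

$$
\mu_j\cdot(\xi_j-\xi_{j-1})\ge T_jD_j,\qquad (\mu_{i+1}-\mu_i)\cdot\xi_i\ge0. \tag{5}
$$

*Consequently $\sum_jT_jD_j\le\mu_n\cdot\xi_n\le T_n\varepsilon$.*

**Proof** Multiply (4) by $\tau_j$ and add the same inequality with the targets exchanged. This gives the first claim. By (2), $\mu_{i+1}-\mu_i=\nu_i-\nu_i'$, and $\nu_i\cdot\xi_i\ge0\ge\nu_i'\cdot\xi_i$. This gives the second. The last follows by summation by parts, since $\xi_0=0$. ■

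**Remark 1.** In Propositions 1 and 3 we may assume that $D_j=0$ whenever $\mu_j=0$. To see this, add $\frac\zeta2\sum_j|u_j|^2$ to the cost, with $\zeta>0$. Then (2) holds with $\lambda_j=(\zeta+\tau_j/r_j)u_j$. Both (5) and $|\mu_j|\le T_j$ hold with $T_j$ replaced by the positive number $T_j+2\zeta r_j$. At a regular target, the perturbed optimum converges to the original one as $\zeta\to0$.

### 2.2. The free rope

Without walls, the intuition of [1] is correct.

**Proposition 1.** *If $\mathcal A=\mathbb R^d$, then for any forces and any two regular targets, $D\le\varepsilon$ and $\Delta\le\sqrt{2R\varepsilon}$.*

**Proof** There are no reactions, so all the $\mu_j$ equal one vector $\mu$. If $\mu=0$, then $D=0$ by Remark 1. Otherwise (5) gives $|\mu|D\le\mu\cdot\xi_n\le|\mu|\varepsilon$. Now apply (3). ■

No inverse kinematics method has a better exponent. Let the arm be fully extended and move the target by $\varepsilon$ towards the base. Every admissible configuration for the new target gives equality in (4). Hence $D=\varepsilon$, and $\Delta\ge(\min_j r_j)\sqrt{\varepsilon/2R}$.

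### 2.3. A bound valid in every workspace

With walls, each link costs at most one square root.

**Lemma 2.** *Let $e,e'$ be regular, $2\le j\le n$ and $\xi_{j-1}\ne0$. Then*

$$
|\xi_{j-1}|^2\le|\xi_j|^2+2r_j|\xi_j|. \tag{6}
$$

*Moreover, one of $u\in\{u_j,u_j'\}$ satisfies $|u|=r_j$ and $|u\cdot\xi_{j-1}|\le|u\cdot\xi_j|$.*

**Proof** Let $V(z)$ be the minimum of $-\sum_{i<j}f_i\cdot p_i$ over the feasible subchains $p_0,\dots,p_{j-1}$ ending at $z$, with $V(z)=+\infty$ if there are none. This function is convex and does not depend on the target. By regularity, $p_{j-1}$ is the unique minimizer of $V$ on the ball $B$ of centre $p_j$ and radius $r_j$. The corresponding statement holds for $p'_{j-1}$.

By symmetry assume $V(p'_{j-1})\le V(p_{j-1})$. Then $V\le V(p_{j-1})$ on the segment $[p_{j-1},p'_{j-1}]$, so this segment meets $B$ only at $p_{j-1}$. It follows that $|u_j|=r_j$ and $-u_j\cdot\xi_{j-1}\ge0$. Therefore

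$$
r_j^2+|\xi_{j-1}|^2\le|p'_{j-1}-p_j|^2\le(r_j+|\xi_j|)^2,
$$

which is (6). Finally, (4) gives $0\le-u_j\cdot\xi_{j-1}\le-u_j\cdot\xi_j$. ■

Minimization over a ball is the ball-proximal step of [12], where a similar Pythagorean inequality compares an iterate with a global minimizer. Lemma 2 compares the steps from two different centres.

**Proposition 2.** *For any workspace, any forces and any two regular targets, $\Delta\le4R(\varepsilon/4R)^{2^{1-n}}$.*

**Proof** Since $|\xi_j|\le2R$, inequality (6) gives $|\xi_{j-1}|/4R\le(|\xi_j|/4R)^{1/2}$. Iterate at most $n-1$ times, starting from $|\xi_n|=\varepsilon$. ■

## 3. Dealing with walls

We now treat two cases in which the square roots cannot accumulate.

### 3.1. Parallel walls

This case covers a floor, and the vertical stripe considered in Section 2.3 of [1].

**Proposition 3.** *Let $\mathcal A$ be a half-space or a slab. For any forces and any two regular targets,*

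$$
D\le2\varepsilon+\sqrt{2R\varepsilon},\qquad \Delta\le3R(\varepsilon/R)^{1/4}.
$$

**Proof** Let $w$ be a unit normal to the walls and put $Y_i=w\cdot\xi_i$. All reactions are parallel to $w$, so $\mu_j=h+c_jw$ with $h\perp w$ independent of $j$. By (5),

$$
(c_{i+1}-c_i)Y_i\ge0. \tag{7}
$$

If $h=0$, then (5) and Remark 1 give $D_j\le\operatorname{sgn}(c_j)(Y_j-Y_{j-1})$. Summation by parts and (7) yield $D\le\varepsilon$.

Otherwise, rescale the $\mu_j$ so that $|h|=1$ and put $X_i=h\cdot\xi_i$. Then (5) gives

$$
\sqrt{1+c_j^2}\,D_j\le X_j-X_{j-1}+c_j(Y_j-Y_{j-1}). \tag{8}
$$

Replacing $w$ by $-w$ if necessary, assume $c_n\ge0$.

We may also assume $Y_{j-1}Y_j\ge0$ for all $j$. If this fails for a link, interpolate $\xi$ linearly along it and split it where $Y$ vanishes, assigning $c_j$ to both parts. The numbers $r_j$ and $D_j$ split proportionally, so (3), (7) and (8) are preserved.

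Summing (8) and using (7), we obtain

$$
\sum_{j\le k}D_j\le X_k+c_kY_k\qquad(1\le k\le n). \tag{9}
$$

If $Y_n\le0$, this gives $D\le\varepsilon$. So let $Y_n>0$, and let $k<n$ be the last index for which $Y_k=0$ or $c_k<0$. Such an index exists because $Y_0=0$. Then $Y_k\ge0$ and $Y_i>0$ for $i>k$. By (7) and (9),

$$
0\le c_{k+1}\le\dots\le c_n,\qquad \sum_{j\le k}D_j\le X_k .
$$

Let $M=\max_{i\ge k}X_i$. For $j>k$, the numbers $\alpha_j=(1+c_j^2)^{-1/2}\le1$ are nonincreasing, and the numbers $\alpha_jc_j\in[0,1)$ are nondecreasing. Multiply (8) by $\alpha_j$ and sum by parts, with $\alpha_{n+1}=0$:

$$
\sum_{j>k}D_j\le\sum_{j>k}(\alpha_j-\alpha_{j+1})(X_j-X_k)+Y_n\le M-X_k+\varepsilon .
$$

Thus $D\le M+\varepsilon$.

It remains to bound $M$. Let $l\ge k$ be the last index with $X_l=M$. If $l=n$, then $M\le\varepsilon$. Otherwise $X_{l+1}<X_l$, so (8) forces $c_{l+1}>0$. Divide (8) by $c_j$ for $j>l$ and sum, with $1/c_{n+1}=0$:

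$$
\sum_{j>l}D_j\le\sum_{j>l}\Big(\frac1{c_j}-\frac1{c_{j+1}}\Big)(X_j-X_l)+Y_n-Y_l\le\varepsilon .
$$

By (3), $M\le|\xi_l|\le\varepsilon+\sqrt{2R\varepsilon}$. This proves the bound on $D$. Since $\varepsilon\le2R$, we get $D\le3\sqrt{2R\varepsilon}$, and (3) gives the bound on $\Delta$. ■

### 3.2. Planar workspaces under a common gravity

This is the default setting of [1]. Links with appreciable tension are controlled by Lemma 1. Joints between links of small tension lie on a nearly horizontal floor, and in the plane such a floor leaves no room for amplification.

**Proposition 4.** *Let $d=2$ and let the gravity be common. For any workspace and any two regular targets, $\Delta\le14R(n\varepsilon/R)^{1/4}$.*

**Proof** Put $\rho=(n\varepsilon/R)^{1/4}$. Since $\Delta\le2R$, we may assume $\rho\le1$.

*Step 1: links with appreciable tension.* If $\tau_{i+1}>0$, take the scalar product of (2) with the unit vector $u_{i+1}/r_{i+1}$. Since $p_{i+1}\in\mathcal A$, we have $\nu_i\cdot u_{i+1}\ge0$, and so $\tau_{i+1}\le\tau_i+1$. This inequality is trivial if $\tau_{i+1}=0$. Hence $T_n\le T_j+2(n-1)$ for all $j$.

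Call link $j$ *heavy* if $T_j\ge1/6$, and *light* otherwise. A heavy link has $T_n\le12nT_j$, so Lemma 1 gives $\sum_{\text{heavy}}D_j\le12n\varepsilon$. By (3), every joint connected to the base or to the target by heavy links satisfies

$$
|\xi_i|\le\varepsilon+\sqrt{24nR\varepsilon}\le6R\rho^2 .
$$

We are done unless there are at least two light links. Let $a<b$ be the first and the last of them. The joints still to be bounded are $a,\dots,b-1$. By (6),

$$
|\xi_{b-1}|\le(36\rho^4+12\rho^2)^{1/2}R\le7R\rho .
$$

*Step 2: the floor under these joints is nearly horizontal.* Let $\gamma_i$ be the projection of $g$ onto the tangent cone of $\mathcal A$ at $p_i$, and put $\omega_i=|\gamma_i|$. By Moreau's decomposition [13], $g-\gamma_i$ is an outward normal at $p_i$ and is orthogonal to $\gamma_i$. Consequently

$$
g\cdot\gamma_i=\omega_i^2,\qquad \nu_i\cdot\gamma_i\ge0,\qquad u_j\cdot(\gamma_j-\gamma_{j-1})\le0,
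$$

where the last inequality is the monotonicity of outward normals. We also have

$$
g\cdot(z-p_i)\le\omega_i|z-p_i|\qquad(z\in\mathcal A). \tag{10}
$$

Take the scalar product of (2) with $\gamma_i$ and sum over $a\le i<b$:

$$
\sum_i\omega_i^2\le\lambda_a\cdot\gamma_a-\lambda_b\cdot\gamma_{b-1}+\sum_{a<j<b}\lambda_j\cdot(\gamma_j-\gamma_{j-1})\le\tau_a\omega_a+\tau_b\omega_{b-1}.
$$

Thus $\sum_i\omega_i^2\le(\tau_a+\tau_b)^2$. Adding the same estimate for $e'$ gives

$$
\sum_{a\le i<b}(\omega_i^2+\omega_i'^2)\le(T_a+T_b)^2\le1/9 .
$$

*Step 3: displacements along this floor grow by at most a factor two.* For $a<j<b$, let $\Omega_j$ be the largest of $\omega_{j-1},\omega_j,\omega'_{j-1},\omega'_j$. Consider any segment joining two of the points $p_{j-1},p_j,p'_{j-1},p'_j$. By (10) at its higher endpoint, it makes an angle at most $\arcsin\Omega_j$ with the horizontal.

In the plane, two such lines make an angle at most $2\arcsin\Omega_j$, whose cosine is $1-2\Omega_j^2$. The second statement of Lemma 2 now gives

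$$
(1-2\Omega_j^2)\,|\xi_{j-1}|\le|\xi_j| .
$$

Since $\sum_j2\Omega_j^2\le4/9$, any product of these factors is at least $5/9$. Therefore $|\xi_i|\le2|\xi_{b-1}|\le14R\rho$ for $a\le i<b$. ■

## 4. Examples of abrupt motion

All the examples use the same arm, with $n\ge3$ and

$$
r_1=r_2=\tfrac12,\qquad r_3=\dots=r_n=1 .
$$

The function $G(s)=1-\sqrt{1-s^2}$ is an increasing bijection of $(0,1)$, and $G(s)\le s^2$. We write $G^l$ for its $l$-th iterate. Given $s_1\in(0,1)$, put $s_{i+1}=G(s_i)$ and $t_i=1-s_i$. Then

$$
s_{i-1}^2+t_i^2=1,\qquad t_{i-1}=G(t_i).
$$

Let $v_1,\dots,v_n$ be unit vectors in the plane with $v_{j+1}\perp v_j$. Set $q_1=0$ and $q_j=q_{j-1}+v_j$, and consider the configuration

$$
p_0=0,\qquad p_1=\tfrac12(t_2v_2-s_1v_1),\qquad p_i=q_i-s_iv_i\quad(2\le i\le n). \tag{11}
$$

It is admissible, because $u_1/r_1=t_2v_2-s_1v_1$ and $u_j/r_j=s_{j-1}v_{j-1}+t_jv_j$ for $j\ge2$. Its links are not all parallel, so $|p_n-p_0|<R$. For any tensions,

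$$
\begin{aligned}
\lambda_2-\lambda_1&=(\tau_1+\tau_2)s_1v_1+(\tau_2-\tau_1)t_2v_2,\\
\lambda_{i+1}-\lambda_i&=(\tau_{i+1}s_i-\tau_it_i)v_i+\tau_{i+1}t_{i+1}v_{i+1}-\tau_is_{i-1}v_{i-1}\qquad(i\ge2).
\end{aligned} \tag{12}
$$

For $0<s\le1/2$, the two configurations with $s_1=s$ and $s_1'=s/2$ satisfy

$$
0<\varepsilon<s^{2^{n-1}},\qquad |\xi_1|\ge s/4. \tag{13}
$$

The task is to make such configurations optimal.

### 4.1. A planar arm in the unit square

Take $\mathcal A=[0,1]^2$, and let $v_1,v_2,\dots$ run periodically through

$$
(0,-1),\quad(1,0),\quad(0,1),\quad(-1,0).
$$

The points $q_j$ run counterclockwise through the corners of the square. For $i\ge2$, joint $p_i$ lies on the side $[q_{i-1},q_i]$, whose inward normal is $v_{i+1}=-v_{i-1}$. For a parameter $\eta>0$, apply the forces

$$
f_1=-\eta v_1,\qquad f_i=-2v_{i+1}\quad(2\le i<n).
$$

Thus every joint after the first is pressed against its wall.

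**Lemma 3.** *Define $\tau_1=\tau_2=\eta/(2s_1)$ and $\tau_{i+1}=\tau_it_i/s_i$ for $2\le i<n$. If all these numbers are at most 1, then (11) is the unique optimum for its target.*

**Proof** By (12), equation (2) holds with $\nu_1=0$ and

$$
\nu_i=(2-\tau_{i+1}t_{i+1}-\tau_is_{i-1})\,v_{i+1}\qquad(2\le i<n).
$$

Each $\nu_i$ is a nonnegative multiple of the inward normal, and all tensions are positive. ■

In the next proposition, only the target varies.

**Proposition 5.** *Let $n=2m+1$ with $m\ge2$, and let $\eta=1$. For every target*

$$
e(\sigma)=q_n-\sigma v_n,\qquad G^m(1/2)\le\sigma<1,
$$

*the optimum of (1) is unique and admissible. For $2\le k\le m$, the targets with $\sigma=G^m(1/2)$ and $\sigma'=G^{m-k}(1/2)$ satisfy*

$$
\varepsilon<2^{-2^{m-k}},\qquad |\xi_i|\ge\sqrt3-1\quad\text{for } m+2\le i\le m+k .
$$

**Proof** Choose $s_1$ so that $s_n=\sigma$. The assumption on $\sigma$ means that $s_{m+1}\ge1/2\ge t_{m+1}$. For $1\le l<m$ it follows that

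$$
s_{m+1+l}=G^l(s_{m+1})\ge G^l(t_{m+1})=t_{m+1-l}.
$$

Subtracting both sides from 1 gives $s_{m+1-l}\ge t_{m+1+l}$. Hence

$$
\frac{t_{m+1-l}}{s_{m+1-l}}\cdot\frac{t_{m+1+l}}{s_{m+1+l}}\le1 .
$$

In the product $\tau_j=\tau_2\prod_{i=2}^{j-1}t_i/s_i$, pair each factor of index $m+1+l$ with the factor of index $m+1-l$. Every unpaired factor has index at most $m+1$, so it is at most 1. Thus $\tau_j\le\tau_2=1/(2s_1)\le1$, and Lemma 3 applies.

For the two stated targets, $\varepsilon<\sigma'\le2^{-2^{m-k}}$. They have $s_{m+1}=1/2$ and $s'_{m+1+k}=1/2$, respectively. So for $m+2\le i\le m+k$, both $s_i$ and $t_i'$ are at most $G(1/2)=1-\sqrt3/2$. Therefore $|\xi_i|=1-t_i'-s_i\ge\sqrt3-1$. ■

The table below lists values of the recursion for $n=13$ and $k=2$. The last column describes the target, which moves by less than $10^{-9}$, while joint 8 moves by $0.73$.

| $i$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
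|---|---|---|---|---|---|---|---|
| $s_i$ | 0.5 | 0.134 | 0.009 | $4\cdot10^{-5}$ | $8\cdot10^{-10}$ | $3\cdot10^{-19}$ | $6\cdot10^{-38}$ |
| $s_i'$ | 0.991 | 0.866 | 0.5 | 0.134 | 0.009 | $4\cdot10^{-5}$ | $8\cdot10^{-10}$ |

**Remark 2.** For $k\le m-2$, the rigid arm can pass from $e(\sigma')$ to $e(\sigma)$ without any abrupt motion. Start at the optimum for $\sigma'$ and put $c=s'_{n-2}\le1/2$. Keep joints $0,\dots,n-2$ fixed, and move joint $n-1$ along

$$
q_{n-1}-G(c-x)v_{n-1}+xv_n,\qquad 0\le x\le c .
$$

This point stays in the square and at distance 1 from joint $n-2$. It is also at distance 1 from the target with parameter $G^2(c-x)-x$. That parameter reaches $\sigma$ for some $x\le\varepsilon$. Since $G$ is 1-Lipschitz on $[0,1/2]$, the joint has then moved by at most $\sqrt2\,\varepsilon$. The jump in this direction is therefore caused by the optimization.

Weakening the first force gives the extremal exponents.

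**Proposition 6.** *For every $n\ge3$ there are pairs of targets with arbitrarily small $\varepsilon>0$, and for each pair a value of $\eta$, such that both optima are unique and admissible and*

$$
\Delta\ge\tfrac14\,\varepsilon^{2^{1-n}} .
$$

*For $n=3$ the same holds with the square replaced by a half-plane. Hence the exponents in Propositions 2 and 3 cannot be increased.*

**Proof** Take the two configurations in (13), with $s$ small. Their tensions are proportional to $\eta$, so Lemma 3 applies to both once $\eta$ is small enough. For $n=3$ the only reaction comes from the floor, so (2) also holds in the upper half-plane. ■

### 4.2. A non-planar arm under a common gravity

In space, the shape of the floor can replace the node-specific forces. We also unwind the arm, so that it does not cross itself.

**Proposition 7.** *Let $d=3$, $n\ge3$, and let the gravity be common. There are convex polyhedral workspaces, each with a base and a pair of targets, such that $\varepsilon>0$ is arbitrarily small, both optima are unique and admissible, and*

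$$
\Delta\ge\tfrac15\,\varepsilon^{2^{1-n}} .
$$

**Proof** Let $v_j=(0,1)$ for odd $j$ and $v_j=(1,0)$ for even $j$, so that $v_{j+1}=v_{j-1}$. Take the two configurations $p,p'$ in (13).

*Step 1: a planar problem with one convex potential.* For positive constants $K_i$ to be chosen, define

$$
\phi(x)=v_1\cdot x+\sum_{i=2}^{n-1}K_i\max\{0,\ v_{i+1}\cdot(x-q_i)\}.
$$

Consider minimizing $\sum_{i=1}^{n-1}\phi(p_i)$ subject to the length constraints and the fixed endpoints. Put $S_0=1$, $S_1=0$ and $S_i=S_{i-2}+K_i$.

At joint $i\ge2$ of (11), the terms of the sum with smaller index are positive, those with larger index vanish nearby, and term $i$ is at its kink. At joint 1 all of them vanish nearby. Thus

$$
\nabla\phi(p_1)=v_1,\qquad \partial\phi(p_i)=S_{i-1}v_i+[S_{i-2},S_i]\,v_{i+1}\quad(2\le i<n).
$$

By (12), the optimality conditions $\lambda_{i+1}-\lambda_i\in\partial\phi(p_i)$ become

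$$
\tau_1=\tau_2=\frac1{2s_1},\qquad \tau_{i+1}s_i=\tau_it_i+S_{i-1}, \tag{14}
$$

$$
S_{i-2}\le\tau_{i+1}t_{i+1}-\tau_is_{i-1}\le S_i. \tag{15}
$$

Equations (14) determine positive tensions, and $\tau_{i+1}$ depends only on the constants $K_l$ with $l<i$. We may therefore choose recursively $K_i=\max\{\tau_{i+1},\tau'_{i+1}\}$. This gives the right inequality in (15) for both configurations.

For the left inequality, (14) implies $S_{i-2}\le2\tau_is_{i-1}$. Using $s_{i-1}\le1/2$ and $s_i,s_{i+1}\le1/4$, we obtain

$$
\tau_{i+1}t_{i+1}\ge\tau_i\frac{t_it_{i+1}}{s_i}\ge\tfrac94\tau_i\ge3\tau_is_{i-1}\ge\tau_is_{i-1}+S_{i-2}.
$$

Hence $p$ and $p'$ are the unique optima for their targets.

Deleting any one length constraint strictly lowers the optimal value. Otherwise the same configuration would satisfy the optimality conditions with a zero tension, contradicting (14).

*Step 2: the spatial workspace.* For $\kappa>0$, let

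$$
\mathcal A_\kappa=\{(x,z)\in\mathbb R^2\times\mathbb R:\ z\ge\kappa\phi(x)\},\qquad g=(0,0,-1).
$$

This is a convex polyhedron. Place the base and both targets above their planar positions at height $\kappa M$, where $M$ is the largest value of $\phi$ at these three points. The distance between the targets is unchanged.

Fix one target. Let $J$ be the planar optimal value and $\kappa J_\kappa$ the spatial one. Horizontal projection preserves the length constraints, so $J_\kappa\ge J$. Conversely, a planar configuration with all links slack lifts, by $z_i=\kappa\phi(p_i)$, to a feasible spatial configuration when $\kappa$ is small. Such configurations are dense in the planar feasible set, so $J_\kappa\to J$. By compactness and planar uniqueness, the projections of spatial optima converge to the planar optimum.

For each $j$, Step 1 and the same density argument give a planar configuration of cost less than $J$ in which every link other than $j$ is slack. For small $\kappa$, its lift has cost less than $\kappa J_\kappa$ and satisfies every constraint except possibly the $j$-th length constraint. If a spatial optimum had link $j$ slack, a small step towards this lift would improve it. So all spatial optima are admissible, and the optimum is unique.

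For small $\kappa$, (13) now gives $\Delta\ge s/5\ge\varepsilon^{2^{1-n}}/5$. ■

The first coordinate increases strictly along both spatial optima when $\kappa$ is small, so these arms are free of self-intersections.

## 5. Concluding discussion

Among the standard settings of [1], the rope analogy gives a Hölder exponent independent of the number of links in free space, between parallel walls, and in the plane under a common gravity. No such exponent exists for node-specific forces in a square, or for a common gravity in a general spatial workspace. There the exponent $2^{1-n}$ is the best uniform one.

Proposition 5 limits both sampling and numerical accuracy. A uniform sampling of its target segment, starting at $\sigma=G^m(1/2)$, needs a step below $2^{-2^{m-2}}$ to keep all joint increments under $0.7$. A solver that may misplace the target by that amount can return joint positions that are wrong by more than $0.7$. Lemma 1 provides a warning sign: it gives $D\le\varepsilon\,T_n/\min_jT_j$ when the denominator is positive. An abrupt motion therefore requires a link whose tension is tiny compared with that of the last link, and this can be read from the multipliers.

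The results have the following limitations.

- The optimal exponents are attained by families in which one force (Proposition 6) or the workspace (Proposition 7) depends on $\varepsilon$. Only Proposition 5 keeps all the data fixed.
- The arm in the square crosses itself, which program (1) does not forbid.
- The upper bounds do not cover linear constraints that couple different joints, or the configuration-dependent obstacle constraints of [1, Section 3.2].
- For a common gravity in the plane, the best uniform exponent lies between $1/4$ and $1/2$. We have not determined it, nor whether the factor $n^{1/4}$ in Proposition 4 is needed.

## References

[1] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, A convex programming approach to the inverse kinematics problem for manipulators under constraints, European Journal of Control 33 (2017) 11–23.

[2] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, Inverse kinematics by means of convex programming: Some developments, in: IEEE International Conference on Automation Science and Engineering, 2015, pp. 515–520.

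[3] F. Marić, M. Giamou, S. Khoubyarian, I. Petrović, J. Kelly, Inverse kinematics for serial kinematic chains via sum of squares optimization, arXiv:1909.09318 (2019).

[4] M. Giamou et al., Convex iteration for distance-geometric inverse kinematics, arXiv:2109.03374 (2021).

[5] R. Gabrys, S. Sremac, A convex optimization approach to the discrete hanging chain problem, arXiv:2510.20917 (2025).

[6] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

[7] T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization 31 (1994) 1–12.

[8] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM Journal on Optimization 10 (2000) 1228–1248.

[9] T. Tarnai, Higher-order infinitesimal mechanisms, Acta Technica Academiae Scientiarum Hungaricae 102 (1989) 363–378.

[10] S. J. Gortler, M. Holmes-Cerfon, L. Theran, Higher order rigidity and energy, arXiv:2506.03108 (2025).

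[11] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[12] K. Gruntkowska, H. Li, A. Rane, P. Richtárik, The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications, arXiv:2502.02002 (2025).

[13] J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, Comptes Rendus de l'Académie des Sciences de Paris 255 (1962) 238–240.
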